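# Longest exchange sequences for separating hyperplanes and linear programs with perturbed data

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how long the Stiefel exchange algorithm for hyperplane separation can run once its data have been perturbed. If $n$ points of $[-1,1]^d$ receive Gaussian noise of standard deviation $\sigma\le1$, then with high probability every sequence of Radon exchanges has length at most $(n/\sigma)^{d^{1/3+o(1)}}$, whatever the initial elemental subset and whatever rule selects the entering point. The same bound holds for all monotone paths of a linear program in the smoothed model of Spielman and Teng, and hence for every pivot rule of the primal and the dual simplex method. In both models the exponent $1/3$ cannot be lowered.

**Keywords** Separating hyperplanes · Radon exchange · Simplex method · Smoothed analysis · Monotone paths

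**Mathematics Subject Classification** 52A37 · 90C05 · 68Q87

## 1 Introduction

A hyperplane that separates two classes of points in $\mathbb R^d$ with the largest vertical gap is determined by $d+1$ support vectors. The exchange algorithm, which goes back to Stiefel [16], searches for them by keeping an elemental subset of $d+1$ points and replacing one point at a time. Veelaert [17] showed that each replacement is a Radon exchange.

A single exchange is cheap, so the running time depends on the number of exchanges. In [17] this number is estimated as $O(d\log n)$, under an unproven assumption supported by experiments on random data. The algorithm there may start from any elemental subset and insert any violated point, and a small perturbation of the data is recommended to remove degeneracy. This raises the question of what perturbation guarantees when all other choices are left free.

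The exchange algorithm is a dual simplex method [13], so the question belongs to the probabilistic analysis of linear programming. Without perturbation, monotone paths can be exponentially long [11], although particular randomized rules need only $\exp(O(\sqrt{d\log n}))$ expected steps [9, 12]. For the shadow vertex rule, polynomial bounds are known on random data [4] and on perturbed data [3, 6, 15]. These proofs use a geometric description of the visited vertices that other rules lack, and Spielman and Teng asked for a smoothed analysis of other rules [15, Section 6.2]. Perturbations that preserve the zeros of the input do not destroy exponential examples [2, 5].

The main result of this paper is a bound of $(n/\sigma)^{d^{1/3+o(1)}}$ steps that holds simultaneously for all rules and all starting points. We complement it with a matching construction. When $n$ and $1/\sigma$ are polynomial in $d$, the longest exchange sequence on perturbed data therefore has worst-case length $\exp(d^{1/3+o(1)})$. We know of no earlier published subexponential bound for arbitrary rules.

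The exponent has the following origin. A long sequence contains stretches on which the objective hardly changes, and these force entries of the simplex tableau to be unusually small. The gradient of such an entry is a matrix of rank one. About $d^{1/3}$ independent left factors and $d^{1/3}$ independent right factors give $d^{2/3}$ independent coincidences, each of probability about $\exp(-d^{1/3})$. This exhausts what the choice of a starting subset can compensate for.

Comparing a rank with a union bound is familiar from the smoothed analysis of local search for maximum cut [1, 8]. Here the entries are nonlinear in the data, they can be arbitrarily badly scaled, and naming the subset where a coincidence occurs may cost more than the coincidence gains. Most of the proof deals with the last two difficulties.

Section 2 relates separation to linear programming. Section 3 contains all the probability needed for the upper bound, together with two combinatorial tools. Section 4 covers a slow sequence by few balls. Section 5 counts the steps inside these balls and proves the main theorem. Section 6 gives the lower bound.

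## 2 Separation and linear programming

### 2.1 Bases and exchanges

Let $A$ be a $D\times n$ matrix with columns $a_i$, let $c\in\mathbb R^n$, and let $X$ be $A$ with the row $c$ appended. We consider the program

$$\text{minimize } x_1\quad\text{subject to}\quad\langle a_i,x\rangle\ge c_i\qquad(i=1,\dots,n).\tag{1}$$

Separation is a special case. Let $p_i\in\mathbb R^d$ have label $\chi_i=\pm1$, with both labels present, and let $\pi$ delete the last coordinate. We want the largest $\delta$ for which $\chi_i(p_{id}-\alpha_0-\langle\alpha,\pi(p_i)\rangle)\ge\delta$ holds for all $i$. With $x=-(\delta,\alpha_0,\alpha)$ this is (1), where

$$D=d+1,\qquad a_i=(1,\chi_i,\chi_i\pi(p_i)),\qquad c_i=-\chi_ip_{id}.\tag{2}$$

A *basis* is a set $B$ of $D$ indices for which $A_B$ is invertible. Let $x(B)$ be the point at which the constraints in $B$ are tight, and call $h(B)=x_1(B)$ the *height* of $B$. We attach the following vectors of $\mathbb R^n$ to $B$.

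- The *column vectors* are the weight vector $y(B)$, which is supported on $B$ and satisfies $Ay(B)=e_1$, and for $j\notin B$ the vector $u^j(B)\in\ker A$ supported on $B\cup\{j\}$ with $u^j_j=1$.
- The *row vectors* are the residual vector $r(B)=c-A^Tx(B)$, which vanishes on $B$, and for $i\in B$ the row $v^i(B)$ of $A_B^{-1}A$, which agrees with $e_i$ on $B$.

All column vectors lie in $\mathcal Y=\{u:Au\in\mathbb Re_1\}$, and all row vectors lie in the row space of $X$. The definitions give $Xy(B)=(e_1,h(B))$ and

$$h(B')-h(B)=\sum_{j\in B'\setminus B}y_j(B')\,r_j(B).\tag{3}$$

The distance between bases is $\rho(B,B')=|B\setminus B'|$, and balls of bases refer to this metric.

**Definition 1** A *monotone walk* is a sequence of bases with strictly increasing heights, in which consecutive bases have distance one. Its *range* is the difference between its last and first heights.

In (2), the weights on $B$ are positive precisely when the labels form a Radon partition of the projected points. A Radon exchange moves between two such bases by inserting a point with positive residual. Every run of the exchange algorithm from such a basis is thus a monotone walk. So is every nondegenerate run of the dual simplex method for (1) and, after reversal, of the primal simplex method. Definition 1 imposes no feasibility condition.

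### 2.2 Two perturbation models

In the *full model* the entries of $X$ are independent Gaussians with means in $[-1,1]$ and standard deviation $\sigma\le1$. After a rotation of the objective, this includes the model of [15]. In the *separation model* the first two rows are fixed as in (2), and the other entries are distributed as before. This amounts to perturbing the points $p_i$.

The indices form one *class* in the full model, and two classes, given by the labels, in the separation model. Almost surely, a set of $D$ indices is a basis exactly when it meets every class, and all weights on a basis and all residuals outside it are nonzero.

Let $H\subset\mathbb R^n$ consist of the vectors with sum zero on each class, and let $P$ be the orthogonal projection onto $H$. Then $\dim H^\perp\le2$, and $H^\perp$ contains the fixed rows.

In Sections 3–5 we assume that $D$ exceeds a sufficiently large absolute constant, since otherwise the trivial bound of $n^D$ bases suffices. We also assume $n\ge3D$, since adding constraints preserves all monotone walks. We put

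$$\ell=\lceil D^{1/3}\rceil,\qquad L=\big\lceil2^{\sqrt{\log_2D}}\big\rceil,\qquad s=\ell L^4,\qquad\Theta=(n/\sigma)^{C_0},$$

where $C_0$ is a sufficiently large absolute constant. Unless stated otherwise, matrices carry the Frobenius norm.

## 3 Properties of perturbed data

### 3.1 Tests and their volume

The *entries* of $B$ are the numbers $y_i(B)$, $r_j(B)$ and $v^i_j(B)=-u^j_i(B)$, for $i\in B$ and $j\notin B$. To these we assign the pairs $(y,v^i)$, $(u^j,r)$ and $(u^j,v^i)$, respectively.

Replace $X$ by $X+tXZ^T$, where $Z$ is an $n\times n$ matrix. Differentiating $Ay=e_1$, $Au^j=0$ and $r_j=\langle c,u^j\rangle$ shows that an entry with pair $(u,v)$ has derivative

$$\pm\,u^TZv\tag{4}$$

at $t=0$. If the rows of $Z$ lie in $H$, this variation preserves the fixed rows of $X$.

**Definition 2** A *test* consists of a basis, one of its entries $f$, and a positive number $\tau\ge|f|$. If $f$ has pair $(u,v)$, the *gradient* of the test is $u(Pv)^T/\tau$. The *volume* of a list of $w$ tests is the $w$-dimensional volume of the parallelepiped spanned by their gradients. Its *length* is the sum of the distances between consecutive bases.

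Appending a list multiplies the volume by the volume of the new gradients projected orthogonally to the old ones. Also, by Cauchy–Binet and Hadamard's inequality, any matrices $\phi_1,\dots,\phi_w$ of norm at most 2 satisfy

$$\operatorname{vol}(g_1,\dots,g_w)\ge2^{-w}\,|\det(\langle g_a,\phi_b\rangle)|.\tag{5}$$

**Lemma 1** *With probability at least $1-n^{-D}$ the following statements hold.*

(a) *$\|X\|\le n^2$, and $\|Pr(B)\|\ge\Theta^{-1}$ for every basis. With $E=n^4/\sigma$, all nonzero entries of bases have absolute value in $[2^{-E},2^E]$, and all heights lie in $[-2^E,2^E]$.*

(b) *If $u\in\mathcal Y$ and $|I|\le D-\ell^2$, then $\|u\|\le\Theta^\ell\|u_{I^c}\|$.*

(c) *Let $v$ lie in the row space of $X$ and vanish on $I$, where $|I|\le D$. If $F$ is disjoint from $I$ and $|I|+|F|\ge D+\ell^2$, then $|v_j-v_{j'}|\ge\Theta^{-\ell}\|Pv\|$ for some $j,j'\in F$ in the same class.*

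(d) *Every list of $w$ tests of length $\lambda$ has volume at most $\Theta^{D+w+\lambda}$.*

*Proof* Suppose a Gaussian vector has independent noise of standard deviation $\sigma$ in $k$ orthonormal directions perpendicular to a fixed subspace. Then it lies within $\sigma\eta$ of that subspace with probability at most $\eta^k$. We use this repeatedly. Each of (a)–(d) will fail with probability $O(n^{-2D})$.

(a) The bound on $\|X\|$ is a Gaussian tail estimate. The norm $\|Pr(B)\|$ is at least the distance from $c$ to the sum of $H^\perp$ and the row space of $A$. This sum has codimension at least $D$, and we take $\eta=n^{-2}$.

Entries and heights are, up to sign, ratios of minors of $X$ augmented by the column $(e_1,0)$. Each minor is a multiaffine integer polynomial in the Gaussian variables. If it is not identically zero, differentiate it successively in the variables of a monomial of highest degree. This ends in a nonzero integer. Each polynomial in this chain is affine in one variable, with the next polynomial as slope. Hence the minor has absolute value at least $(\sigma\eta)^n$, except with probability $n\eta$. We take $\eta=2^{-n^2}$ and sum over at most $4^n$ minors. The upper bound on minors follows from $\|X\|\le n^2$.

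(b) For $i\in I$, the column $a_i$ has noise in at least $\ell^2-2$ directions perpendicular to $e_1$ and to the other columns in $I$. Take $\eta=n^{-5\ell}$, so that $\eta^{\ell^2-2}\le n^{-4D}$, and sum over $i$ and $I$. For $u\in\mathcal Y$ we obtain $|u_i|\sigma\eta\le\|Au_{I^c}\|$, which proves (b).

(c) By shrinking $F$ we may assume $|I|+|F|=D+\ell^2$. Project the rows of $X$ onto $\mathbb R^I\oplus(H\cap\mathbb R^F)$, a space of dimension at least $D+\ell^2-2$. With the same $\eta$, and after summing over at most $n^{2D}$ choices, each projected Gaussian row is at distance at least $\sigma\eta$ from the span of the other $D$ projected rows.

The projection of $v$ has norm at most $\sqrt n\max|v_j-v_{j'}|$, where the maximum is over pairs of $F$ in the same class. The coefficient of each Gaussian row in $v$ is at most this number divided by $\sigma\eta$. Since $P$ annihilates the fixed rows, (c) follows.

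(d) Assume (a). An identically zero entry has gradient zero by (4), and almost surely no other entry vanishes. At the cost of a factor $2^w$ in the volume, we may therefore take each $\tau$ from a set of $O(E)$ powers of two. The number of lists with given $w$ and $\lambda$ is then at most

$$n^D\,2^{w+\lambda}\,n^{2\lambda}\,O(n^2E)^w.\tag{6}$$

Fix one list, and let $f=(f_a/\tau_a)_{a\le w}$, a rational map of the at most $n^2$ Gaussian variables. The map $Z\mapsto XZ^T$ has operator norm at most $n^2$. So if the volume exceeds $V$, then (4) and Cauchy–Binet give a $w\times w$ minor of the Jacobian of $f$ of absolute value at least $Vn^{-3w}$. There are at most $n^{2w}$ choices for its variables. Fix the remaining variables.

By Bézout's theorem, each value of $f$ has at most $(D+1)^w\le n^w$ regular preimages. By the area formula, the set on which $f\in[-1,1]^w$ and the minor is this large has measure at most $(2n^4)^w/V$. The Gaussian density is at most $\sigma^{-w}$. The list therefore occurs with volume above $V$ with probability at most $(2n^6/\sigma)^w/V$.

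Take $V=2^{-w}\Theta^{D+w+\lambda}$, multiply by (6), and sum over $w$ and $\lambda$. □

Until the end of Section 5 we fix an instance with these properties. The rest of the upper bound is deterministic.

### 3.2 Walks of small range

A walk that moves far while its height barely increases produces many independent tests.

**Lemma 2** *Let a monotone walk have range $\epsilon$, and assign positive numbers $Y(B),R(B)$ to its bases such that*

$$\epsilon\le\Theta^{-8s}\,Y(B)R(B)\quad\text{for all of them.}\tag{7}$$

*Let $U,V\subset\mathbb R^n$ be subspaces of dimension at most $\ell$, and let $1\le w\le\ell$. Suppose that after visiting $B$ the walk reaches distance $4\ell$ from $B$. Then it has $w$ steps, the $e$-th of which replaces $i_e$ by $j_e$ in a basis $B_e$ with $\rho(B,B_e)<4\ell$, such that one of the following holds.*

- *Row case: each vector $\xi_e=Y(B_e)\,v^{i_e}(B_e)/y_{i_e}(B_e)$ is at distance at least $\Theta^{4s}$ from the span of $V$ and the other $w-1$ vectors.*
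- *Column case: the same holds for $\xi_e=R(B_e)\,u^{j_e}(B_e)/r_{j_e}(B_e)$, with $U$ in place of $V$.*

*Proof* Stop the walk at the first basis $B'$ after $B$ at distance $4\ell$ from $B$. For a basis $S$, let $\Pi_S$ be the $n\times n$ matrix whose $i$-th row is $v^i(S)$ for $i\in S$, and zero otherwise. Replacing $i$ by $j$ changes this matrix by $u^j(v^i)^T/v^i_j$, and changes the height by $\Delta h=y_ir_j/v^i_j$. Summing over the steps gives

$$\Pi_{B'}-\Pi_B=\sum\Delta h\;\frac{u^j}{r_j}\Big(\frac{v^i}{y_i}\Big)^T.\tag{8}$$

Let $U',V'$ be subspaces of dimension less than $2\ell$. Choose a unit vector $z$ supported on $B'\setminus B$ and perpendicular to both. On $B'\setminus B$ the left side of (8) is the identity matrix. Multiplying by $z$ on both sides, and using $\Delta h>0$, we obtain

$$1\le\epsilon\,\max\ \operatorname{dist}(u^j/r_j,U')\,\operatorname{dist}(v^i/y_i,V').$$

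By (7), either every subspace of dimension less than $2\ell$ is at distance at least $\Theta^{4s}$ from some vector $Yv^i/y_i$, or the same holds for the vectors $Ru^j/r_j$.

In the first case, choose $w$ of these vectors whose projections onto $V^\perp$ have maximal volume. This volume is positive. If one of them were closer than $\Theta^{4s}$ to the span of $V$ and the others, replacing it would increase the volume. The second case is identical. □

To these steps we attach tests of the entries $y_{i_e}(B_e)$ in the row case and $r_{j_e}(B_e)$ in the column case, with $\tau$ equal to the absolute value of the entry. Up to sign, their gradients are, respectively,

$$\frac{y(B_e)}{Y(B_e)}(P\xi_e)^T\qquad\text{and}\qquad\xi_e\Big(\frac{Pr(B_e)}{R(B_e)}\Big)^T.\tag{9}$$

### 3.3 Two counting tools

Fix $\theta>0$ and let $v$ range over a $k$-dimensional subspace of $\mathbb R^n$. The set $\{j:|v_j|>\theta\}$ is determined by membership in $2n$ halfspaces, so it takes at most

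$$(2n+1)^k\tag{10}$$

values. The second tool is a splitting argument in the spirit of Sauer's lemma [14].

**Lemma 3** *Let $\mathcal F$ be a finite family. Suppose there are at most $n^2$ probes, each declared large on some members and zero on others. Suppose that for each ordered pair of distinct members, some probe is large on the first and zero on the second. If $|\mathcal F|\ge(2n^2)^kM$ with $M\ge1$, there are probes $z_1,\dots,z_k$ and subfamilies $\mathcal F_1,\dots,\mathcal F_k$ of size at least $M$, such that $z_a$ is large on $\mathcal F_a$ and zero on $\mathcal F_b$ for $b<a$.*

*Proof* Some probe serves at least $|\mathcal F|^2/(2n^2)$ pairs. The members on which it is large and those on which it is zero therefore each number at least $|\mathcal F|/(2n^2)$. Call this probe $z_k$, call the first subfamily $\mathcal F_k$, and continue by induction in the second. □

## 4 Bases at large distances

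In this section we consider a monotone walk whose range satisfies

$$\epsilon\le\Theta^{-8s}\,\|y(B)\|\,\|Pr(B)\|\quad\text{for all its bases.}\tag{11}$$

Lemma 1(d) charges for the distances between tests. To compare distant bases, we first need lists with enough tests to pay for those distances. Put

$$w_i=\ell L^i,\qquad\Delta_i=4\ell^2(3L)^i,\qquad m_i=10L\Delta_i.$$

**Lemma 4** *Suppose that after visiting $B$ the walk reaches distance $\Delta_i$ from $B$. Then there is a list of $w_i$ tests such that*

(a) *all its column vectors are supported on a common set consisting of $B$ and at most $\Delta_i$ further indices;*

(b) *the closed tour from $B$ through its bases has length at most $3L\Delta_i$;*

(c) *its volume is at least $\Theta^{(4s-i\ell)w_i}$.*

*Proof* For $i=0$, apply Lemma 2 with $Y=\|y\|$, $R=\|Pr\|$, $U=V=H^\perp$ and $w=\ell$. Each test uses at most $4\ell$ further indices, and the tour has length at most $8\ell^2$. By (9), each gradient is at distance at least $\Theta^{4s}$ from the span of the others.

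For the induction step, let $B''$ be a later basis at distance $\Delta_{i+1}=3L\Delta_i$ from $B$. We concatenate $L$ lists of level $i$. Let $J$ be the set of indices outside $B$ used by the column vectors chosen so far. Each list will add at most $3\Delta_i$ indices, so $|J|\le3(L-1)\Delta_i$ whenever another list is needed.

As $S$ moves along the walk from $B$ to $B''$, the number $|S\setminus(B\cup J)|$ changes by at most one per step, and goes from zero to at least $3\Delta_i$. Hence there is a basis $B'$ on the way for which $F=B'\setminus(B\cup J)$ has exactly $2\Delta_i$ elements. We have $\rho(B,B')\le\Delta_{i+1}-\Delta_i$, and so $\rho(B',B'')\ge\Delta_i$.

Append the list of level $i$ at $B'$. It adds at most $3\Delta_i$ indices to $J$, which proves (a). The complete tour has length at most $L(3L\Delta_i+2\Delta_{i+1})=3L\Delta_{i+1}$, which proves (b).

The earlier gradients vanish in the rows indexed by $F$. Every column of a linear combination of the new gradients lies in $\mathcal Y$, and has at most $D-\Delta_i\le D-\ell^2$ nonzero coordinates outside $F$. By Lemma 1(b), restriction to the rows $F$ reduces the norm of such a combination by a factor of at most $\Theta^\ell$. Appending the new list therefore multiplies the volume by at least $\Theta^{(4s-(i+1)\ell)w_i}$. This proves (c). □

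**Lemma 5** *A monotone walk that satisfies (11) is covered by $n^{O(\ell\log D)}$ balls of radius $m_0=40L\ell^2$.*

*Proof* Fix $i$ with $m_i<D$. Then $i\le\sqrt{\log_2D}$ and $3^i\le L^{1.6}$. Let $\mathcal F$ be a family of bases of the walk with mutual distances in $(m_i,2m_{i+1}]$. It suffices to prove $|\mathcal F|\le n^{O(\ell)}$. Indeed, maximal separated families then cover the part of the walk in any ball of radius $m_{i+1}$ by $n^{O(\ell)}$ balls of radius $m_i$, and we can descend through the values of $i$.

Discard the member of $\mathcal F$ that is visited last. Every remaining $B$ has a list from Lemma 4, of volume at least $\Theta^{3sw_i}$. Let $N_B$ be the span of its gradients.

We first find one small space that is close to a unit vector of every $N_B$. Start with an empty list, and let $N$ denote the current span of gradients. As long as some $B$ satisfies $\operatorname{dist}(g,N)\ge\Theta^{-s}\|g\|$ for all $g\in N_B$, append its list. This multiplies the volume by at least $\Theta^{2sw_i}$. The number of tests plus the length grows by at most

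$$w_i+3L\Delta_i+2m_{i+1}\le256\,L^2\,3^i\ell\,w_i\le sw_i.$$

By Lemma 1(d), the total number $W$ of tests satisfies $2sW\le D+sW$. The process thus stops with $\dim N\le\ell^2$. Each $B\in\mathcal F$ now has a matrix $g_B\in N_B$ with

$$\|g_B\|=1,\qquad\operatorname{dist}(g_B,N)<\Theta^{-s}.\tag{12}$$

We next show that a large family would contain too many independent matrices $g_B$. The columns of $g_B$ lie in $\mathcal Y$ and are supported on a set $K_B\supset B$ with $|K_B\setminus B|\le\Delta_i$. Each row has the form $Pv$, where $v$ lies in the row space of $X$ and vanishes on a set $I_B\subset B$ common to all rows. By Lemma 4(b) we can take $|B\setminus I_B|\le3L\Delta_i+w_i\le4L\Delta_i$. For distinct $B,B'\in\mathcal F$ it follows that

$$|K_B\cap K_{B'}|\le D-\ell^2,\qquad|I_B\cup I_{B'}|\ge D+\ell^2.\tag{13}$$

Suppose $|\mathcal F|\ge(2n^2)^{4\ell}$. By (13) and Lemma 1(b), some row has norm at least $\Theta^{-\ell-1}$ in $g_B$ and vanishes in $g_{B'}$. Apply Lemma 3 with row indices as probes. We obtain indices $j_1,\dots,j_{2\ell}$ and subfamilies $\mathcal F_a$ of size at least $(2n^2)^{2\ell}$. Row $j_a$ has norm at least $\Theta^{-\ell-1}$ on $\mathcal F_a$, and vanishes on the earlier subfamilies.

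Now let $B,B'\in\mathcal F_a$ be distinct, and apply Lemma 1(c) with $I=I_B$ and $F=I_{B'}\setminus I_B$. It gives a vector $z=e_j-e_{j'}\in H$ with

$$|e_{j_a}^Tg_Bz|\ge\Theta^{-2\ell-1},\qquad e_{j_a}^Tg_{B'}z=0.$$

With these probes, Lemma 3 selects $2\ell$ members and $2\ell$ probes within each $\mathcal F_a$.

We have selected $4\ell^2$ matrices $g_B$. In lexicographic order, their inner products with the selected matrices $e_{j_a}z^T$ form a triangular matrix. By (5), their volume is at least $\Theta^{-12\ell^3}$.

On the other hand, this system of $4\ell^2$ unit vectors has singular values at most $2\ell$. By (12), at least $3\ell^2$ of them are at most $2\ell\Theta^{-s}$. Its volume is therefore at most $\Theta^{-2s\ell^2}$, a contradiction. □

## 5 Bases at small distances

Inside a ball of radius $m_0$, the relevant weights and residuals can be far smaller than the norms in (11). We first show that the large coordinates responsible for this come from two small subspaces.

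Let $v$ be a column or row vector of $B$, and let $\tau>0$. We call $v/\tau$ *sparse* if $|v_j|\le\tau$ for at least $\ell$ indices $j$, taken in $B$ for a column vector and outside $B$ for a row vector.

**Lemma 6** *For every basis $B_0$ there are subspaces $U_0,V_0\supset H^\perp$ of dimension at most $\ell$ with the following properties.*

(a) *For bases within distance $2m_0$ of $B_0$, all sparse column vectors are within $\Theta^s$ of $U_0$, and all sparse row vectors are within $\Theta^s$ of $V_0$.*

(b) *Let $\rho(B,B_0)\le m_0$, and let $v$ lie in the row space of $A$. Suppose $|v_j|\le\theta$ on a set $I$ with $|I|\ge|B|+\ell$ and $|B\setminus I|\le4\ell^2$. Then $\operatorname{dist}(v,V_0)\le n\theta\Theta^s$. The same holds for $v\in\ker A$, with $U_0$ in place of $V_0$ and $B^c$ in place of $B$ in the conditions on $I$.*

*Proof* (a) Consider $k$ sparse column vectors, each at distance more than $\Theta^s$ from the span of $H^\perp$ and its predecessors. For the $a$-th vector, choose a unit vector $z_a\in H$ that is perpendicular to the predecessors and has inner product more than $\Theta^s$ with it.

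Among its $\ell$ small coordinates, reserve one index in each class that occurs. Test $\ell-2$ of the others, with the number $\tau$ from the definition of sparseness. For a tested index $i$, with reserved index $i'$ in its class, use the matrix $z_a(e_i-e_{i'})^T$ in (5).

Since $v^i$ agrees with $e_i$ on its basis, the matrix of inner products is triangular, with diagonal entries larger than $\Theta^s$. Lemma 1(d) gives

$$k(\ell-2)(s-1)\le D+k\ell+4m_0k,$$

and hence $k\le\ell/2$. A maximal sequence, together with $H^\perp$, spans the required $U_0$. For $V_0$, transpose the matrices used in (5), and note that $u^j$ agrees with $e_j$ outside its basis.

(b) Let $v$ lie in the row space of $A$. Shrink $I$ to $D+\ell$ elements, keeping $I\cap B$. If $I$ misses a class, we are in the separation model, and the indicator of that class lies both in the row space of $A$ and in $V_0$. In that case subtract a multiple of the indicator to make $v$ vanish at one index of the class, and add this index to $I$.

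Choose a basis $S\subset I$ with $|\det A_S|$ maximal. Then $\rho(S,B)\le4\ell^2+\ell+1\le m_0$. By Cramer's rule, $|v^i_j(S)|\le1$ for $j\in I\setminus S$, so each $v^i(S)$ is sparse with $\tau=1$. Now apply (a) to the terms of $v=\sum_{i\in S}v_i\,v^i(S)$.

If $v\in\ker A$, shrink $I$ to $n-D+\ell$ elements, keeping $I\setminus B$. Choose a basis $S\supset I^c$ with $|\det A_S|$ maximal. Again $\rho(S,B)\le m_0$. Each $u^j(S)$ is bounded by 1 on the $\ell$ indices of $S\cap I$, and $v=\sum_{j\notin S}v_j\,u^j(S)$. □

From now on, let $Y(B)$ be the $\ell$-th smallest of the numbers $|y_i(B)|$, $i\in B$, rounded up to a power of two. Define $R(B)$ in the same way from $|r_j(B)|$, $j\notin B$.

**Lemma 7** *For every ball of radius $m_0$ there is a set of $\Theta^{O(s)}$ cut points in $\mathbb R$ such that, for each basis $B$ in the ball, $h(B)$ lies between two cut points that differ by at most $\Theta^{-8s}Y(B)R(B)$.*

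*Proof* The vector $y(B)/Y(B)$ is sparse. Let $J(B)$ be the set of indices at which its projection onto $U_0$ exceeds $\Theta^s$ in absolute value. By Lemma 6(a), $J(B)\subset B$, and $|y_j(B)|\le2\Theta^sY(B)$ outside $J(B)$. In the same way we obtain $J'(B)\subset B^c$ with $|r_j(B)|\le2\Theta^sR(B)$ outside $J'(B)$.

By (10) and Lemma 1(a), the quadruple $(J,J',Y,R)$ takes $\Theta^{O(\ell)}$ values. If $B$ and $B'$ have the same quadruple, then $B'\setminus B$ meets neither $J$ nor $J'$. By (3),

$$|h(B')-h(B)|\le4n\Theta^{2s}YR.$$

The heights belonging to one quadruple thus lie in an interval of this length. We divide it into $\Theta^{O(s)}$ sufficiently short parts. □

Between consecutive cut points a walk satisfies (7) with these local values of $Y$ and $R$. It remains to count the bases of such a walk.

**Lemma 8** *If a monotone walk satisfies (7) with the present $Y$ and $R$, then every ball of radius $m_0$ contains at most $n^{O(\ell\log D)}$ of its bases.*

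*Proof* Let $1\le w\le\ell$, and let $\mathcal F$ be a family of bases of the walk in the ball, with mutual distances in $(10w\ell,100Lw\ell]$. It suffices to prove $|\mathcal F|\le n^{O(\ell)}$. Indeed, we can start with $w=\ell$ and repeatedly replace $w$ by $\lceil w/2\rceil$, taking maximal separated families as in Lemma 5. This gives a cover by $n^{O(\ell\log D)}$ balls of radius $10\ell$, each containing $n^{O(\ell)}$ bases.

Discard the member visited last. For each other $B$, Lemma 2 with the subspaces $U_0,V_0$ gives bases $B_e$ and vectors $\xi_e$. At least half of the members are in the same case, and we keep only these.

We treat the row case. For the column case, replace $y,Y,V_0$ and the row space of $A$ by $r,R,U_0$ and $\ker A$, take complements of all bases, and transpose the matrices used in (5). Both factors of those matrices will lie in $H$, so the projection $P$ in (9) has no effect in either case.

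Call an index $j$ *large* on $B$ if $|y_j(B_e)|>Y(B_e)/2$ for all $e$, and *zero* on $B$ if it belongs to no $B_e$. All but $5w\ell$ indices of $B$ are large on $B$. All but $4w\ell$ indices outside $B'$ are zero on $B'$. Since $\rho(B,B')>10w\ell$, Lemma 3 applies.

Suppose $|\mathcal F|\ge(2n^2)^{\ell+2}(2n+1)^{\ell+3}$. We obtain indices $j_1,\dots,j_{\ell+2}$ and subfamilies $\mathcal F_a$ of size at least $(2n+1)^{\ell+3}$. In each class reserve the last of these indices. For each of the at least $\ell$ remaining values of $a$, put $z_a=e_{j_a}-e_{j'}\in H$, where $j'$ is the reserved index in the class of $j_a$. Then

$$|\langle z_a,y(B_e)\rangle|>\tfrac12Y(B_e)\ \text{ on }\mathcal F_a,\qquad\langle z_a,y(B_e)\rangle=0\ \text{ on }\mathcal F_b,\ b<a.\tag{14}$$

We claim that for every subspace $V$ of dimension at most $\ell+2$, some member of $\mathcal F_a$ satisfies

$$\operatorname{dist}\Big(\sum_e\alpha_e\xi_e,\,V\Big)\ge\Theta^s\quad\text{whenever }\|\alpha\|=1.\tag{15}$$

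Otherwise each $B\in\mathcal F_a$ has such a combination $v$ within $\Theta^s$ of some $v'\in V$. The vector $v$ lies in the row space of $A$ and vanishes on all but $4w\ell$ indices of $B$. By Lemma 2, its distance from $V_0$ is at least $\Theta^{4s}/\sqrt w$.

Put $I=\{j:|v'_j|\le\Theta^s\}$. Then $|B\setminus I|\le4w\ell$, and $|v_j|\le2\Theta^s$ on $I$. Lemma 6(b) forces $|I|<D+\ell$. Two members with the same $I$ would have distance less than $\ell+8w\ell$, so $I$ determines $B$. By (10) there are at most $(2n+1)^{\ell+2}$ such sets. This contradicts the size of $\mathcal F_a$ and proves the claim.

For each $a$, start with $V=H^\perp$. Choose a member satisfying (15), add its $w$ vectors to $V$, and repeat until at least $\ell$ vectors have been chosen. If their number is $k_a$, their projections $P\xi_e$ have volume at least $\Theta^{sk_a}$.

Concatenate the corresponding tests for all $a$. The list has $W=\sum k_a\ge\ell^2$ tests. Each chosen member contributes $w$ tests and at most $8w\ell+100Lw\ell$ to the length, so the length is at most $108L\ell W$.

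In (5) use the matrices $z_a\omega^T$, where $\omega$ runs through an orthonormal basis for the span of the $k_a$ projections. By (9) and (14), the matrix of inner products is block triangular, and its $a$-th block has determinant at least $(\Theta^s/2)^{k_a}$ in absolute value. The volume is thus at least $\Theta^{(s-1)W}$. Lemma 1(d) gives

$$(s-1)W\le D+W+108L\ell W.$$

This is impossible, because $D\le\ell W$ and $s=\ell L^4$. □

We can now prove the main result.

**Theorem 1** *In the full model and in the separation model, for all $n\ge D$ and $0<\sigma\le1$, with probability at least $1-n^{-D}$ every monotone walk has at most*

$$(n/\sigma)^{O\left(D^{1/3}\,16^{\sqrt{\log_2D}}\right)}=(n/\sigma)^{D^{1/3+o(1)}}$$

*steps, where the implied constant is absolute. The expected number of steps of the longest monotone walk satisfies the same bound.*

*Proof* Assume the properties in Lemma 1. From $Xy(B)=(e_1,h(B))$ we get

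$$\|y(B)\|\,\|Pr(B)\|\ge n^{-2}\Theta^{-1}\max(1,|h(B)|).$$

Divide $[-2^E,2^E]$ into $\Theta^{O(s)}$ intervals, each of length at most $\Theta^{-9s}\max(1,|h|)$ for every $h$ in it. These intervals cut a monotone walk into pieces that satisfy (11).

By Lemma 5, one piece is covered by $n^{O(\ell\log D)}$ balls of radius $m_0$. Take the cut points of Lemma 7 for all these balls, $\Theta^{O(s)}$ in total. Each cut point is the height of at most one basis of the piece. The bases strictly between two consecutive cut points form a subwalk, whose range is at most $\Theta^{-8s}Y(B)R(B)$ for each of its bases $B$.

Applying Lemma 8 to every ball of the cover shows that such a subwalk has $n^{O(\ell\log D)}$ bases. Since $\ell\log D=O(s)$, the whole walk has $\Theta^{O(s)}$ bases.

Finally, there are at most $n^D$ bases, so the exceptional event contributes at most one to the expectation. □

## 6 A matching lower bound

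To see that the exponent is correct, we let the choice of the starting basis cancel the noise in a Klee–Minty cube. We use a variant of the cube in [10]:

$$\text{maximize }\sum_{l=1}^kt_l,\qquad\tfrac12(t_l+t'_l)+\sum_{j<l}t_j=4^l\beta\quad(1\le l\le k),\qquad t,t'\ge0.\tag{16}$$

Choosing one of $t_l,t'_l$ for each $l$ gives a triangular basis. By induction, its $l$-th basic variable lies between $\frac23 4^l\beta$ and $2\cdot4^l\beta$. By back substitution, replacing $t'_l$ by $t_l$ has reduced cost $(-1)^\nu$, where $\nu$ counts the basic $t_j$ with $j>l$. The reverse exchange has the opposite reduced cost. Hence the reflected Gray code is an improving path through all $2^k$ of these bases.

For large $k$, the inverses of these bases have norm at most $4^k$. With $\beta=2^{-5k}$, the path therefore remains feasible and improving when each coefficient, cost and right-hand side changes by at most $2^{-20k}$.

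**Theorem 2** *In each of the two models there are instances with $n=D^{O(1)}$ and $\sigma=n^{-5}$ that, with probability tending to one as $D\to\infty$, have a monotone walk through $2^{\lfloor D^{1/3}\rfloor}$ bases with positive weights.*

*Proof* Put $k=\lfloor D^{1/3}\rfloor$ and $m=D-k$. Call the first $m$ rows of $X$ *upper* and the remaining $k+1$ rows *lower*. In this proof matrices carry the operator norm.

Choose $\chi\in\{\pm1\}^m$ with $|\sum\chi_i|\le1$. Let $\bar A$ have as rows the all-ones vector $\mathbf 1$, the vector $\chi$, and an orthonormal basis of their orthogonal complement. Then $\|\bar A^{-1}\|\le1$. The vector $\mu=\bar A^{-1}e_1$ is constant on each sign class, with coordinates $(1+o(1))/m$. Let $\mu^+$ be its part on the positive class.

Choose orthonormal vectors $\omega_1,\dots,\omega_{2k}$ perpendicular to $\mathbf 1$ and $\chi$, and put

$$\bar W=\big[\sqrt m\,\mu,\ 2\mu^++\omega_1,\ \dots,\ 2\mu^++\omega_{2k}\big].$$

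Its singular values are $1+o(1)$. We can arrange that, for every $q\ge1$, any $q$ of its rows form a matrix of squared norm

$$O\big((k+q\log m)/m\big).\tag{17}$$

To do so, obtain the $\omega_j$ by orthonormalizing a standard Gaussian $m\times2k$ matrix $G$ against $\mathbf 1$ and $\chi$. With probability $1-o(1)$, the matrix $[\mathbf 1,\chi,G]/\sqrt m$ has singular values $1+o(1)$. Any given $q$ rows of $G$ have norm more than $\sqrt q+\sqrt{2k}+x$ with probability at most $e^{-x^2/2}$ [7]. A union bound with $x^2=6q\log m$ gives (17).

We now specify the means. For each column of $\bar A$, take a group of $M$ columns with that upper mean and lower mean zero. Add a set $J$ of $2k$ columns. Their upper means are $\bar A(2\mu^++\omega_j)$, and their lower means are the coefficients and costs in (16). All means lie in $[-1,1]$, and the first two rows have the form required in (2). We have $n=mM+2k$, where $M=m^{O(1)}$ is chosen below.

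Condition on the upper rows and on the lower noise $\sigma g_{lj}$, $j\in J$. With probability $1-o(1)$, the upper noise is at most $n^{-4}$ in each entry, and $\sum g_{lj}^2=O(k^2)$. Let $S$ contain one column from each group. Writing $A'$ for the upper rows, the matrix

$$W_S=(A'_S)^{-1}\big[\sqrt m\,e_1,\ A'_J\big]$$

is within $m^{-2}$ of $\bar W$, for every $S$.

For a lower row $l$, let $\sigma g_{l,S}$ be its noise on $S$, and put $z_l=W_S^Tg_{l,S}$, with coordinates indexed by $\{0\}\cup J$. Restrict the equations $Ay=e_1$ to the columns $S\cup J$ and eliminate $y_S$. What remains is (16), with coefficients and costs changed by $\sigma(g_{lj}-z_{lj})$ and with right-hand sides $-\sigma z_{l0}/\sqrt m$.

Let $\mathcal E_S$ be the event that all coordinates of all $z_l$ are within $2^{-20k}$ of their targets. The target is $g_{lj}$ for $z_{lj}$. For $z_{l0}$ it is $-4^l\beta\sqrt m/\sigma=o(1)$, or zero in the cost row. On $\mathcal E_S$ the Gray code path survives. Its weights on $J$ are exponentially small in $k$, so the weights on $S$ remain positive. It suffices to show that some $\mathcal E_S$ occurs.

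The event $\mathcal E_S$ asks a Gaussian vector of dimension $O(k^2)$ and covariance $I+o(1)$ to lie in a fixed cube, whose points have squared norm $O(k^2)$. Hence $\Pr(\mathcal E_S)\ge e^{-O(k^3)}=e^{-O(m)}$. The covariances for different $S$ differ by $O(m^{-2})$, so these probabilities agree within a factor two.

Suppose $|S\cap S'|=q$. We claim that, for an absolute integer $C$,

$$\Pr(\mathcal E_S\cap\mathcal E_{S'})\le m^{Cq}\Pr(\mathcal E_S)\Pr(\mathcal E_{S'}).\tag{18}$$

For $q=0$ the events are independent. For $q\ge1$, the cross-covariance has norm $\gamma=O((k+q\log m)/m)$ by (17). If $\gamma\le1/4$, the joint Gaussian density on the two cubes exceeds the product of the marginal densities by a factor of at most $e^{O(\gamma k^2)}=e^{O(q)}$. If $\gamma>1/4$, then $q=\Omega(m/\log m)$, and (18) follows from $\Pr(\mathcal E_{S'})\ge e^{-O(m)}$.

For a uniformly random pair $S,S'$, the number $q$ is binomial with parameters $m$ and $1/M$. By (18), the number of events $\mathcal E_S$ that occur has variance at most

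$$4\big((1+m^C/M)^m-1\big)$$

times its squared mean. For $M=m^{C+2}$ this factor tends to zero, and Chebyshev's inequality completes the proof. □

## 7 Conclusion

Gaussian perturbation limits every sequence of Radon exchanges, and every run of the simplex method, to $(n/\sigma)^{d^{1/3+o(1)}}$ steps. Since an exchange takes polynomial time, the expected running time has the same form for every efficiently computable rule. Theorem 2 shows that no smaller exponent is valid for all rules and starting subsets. In particular, perturbation alone cannot justify the estimate $O(d\log n)$.

The starting subset in Theorem 2 depends on the noise. The theorem therefore does not conflict with the experiments in [17], and whether the exchange algorithm is polynomial from a random start on random data remains open. Our proof also uses that different constraints have independent noise, so it does not cover unsigned enclosures, in which each point supplies two constraints. Finally, the factor $16^{\sqrt{\log_2D}}$ comes from the recursion in Lemma 4, and we do not know whether a power of $\log D$ can replace it.
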